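# Approximating intrinsic dimension without the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of estimating the doubling dimension $d$ of $n$ points in a metric space. Known constant-factor approximations take time $2^{O(d)}n\log n$, so they are fast only when the dimension is already small.

Here we show that the dependence on $d$ can be reversed. For an absolute constant $C$ and any $\alpha\ge C$, a randomized algorithm finds an $\alpha$-approximation in time $\tilde O(1+n\,2^{-(1-C/\alpha)d})$, counting a distance evaluation as one step. This is always near-linear, and the exponent is optimal up to the value of $C$. The exponent of the packing bound, through which doubling dimension is normally used, can be found with no loss at all. In near-linear time we find $\hat d\le d$ such that every subset of aspect ratio $\Phi$ has at most $O(\Phi)^{\hat d}$ points.

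The method tolerates outliers. For a target exponent $s\ge1$, and with a similar relaxation of the constant in the packing bound, it estimates how many points must be deleted. In $\mathbb R^D$ we can also find such points, in time $\tilde O(nD)$ for every $s$. In a general metric space, finding them requires $n\,2^{\Omega(s)}$ distance evaluations when $n$ is large.

*Keywords:* doubling dimension, notions of dimension, sublinear algorithms, outliers

## 1. Introduction

Given a large data set, how quickly can one tell whether it is intrinsically low-dimensional? Many guarantees for regression, clustering and proximity search are stated in terms of the *doubling dimension* $d$ of the data. They deteriorate exponentially in $d$, so one would like to know $d$ before relying on them.

Kpotufe and Dasgupta [KD12] raise this issue at the end of their analysis of tree-based regression. They observe that doubling dimension appears hard to estimate efficiently. They ask for a general notion of dimension that can be checked on data and can serve as the exponent in risk bounds.

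There are two obstacles. The first is running time: the standard estimate [HM06] takes time $2^{O(d)}n\log n$, and $d$ can be as large as $\log n$. The second is accuracy: that estimate is only good to a constant factor, and a constant factor in $d$ changes a rate such as $n^{-2/(2+d)}$ by a power of $n$.

In this paper we remove the exponential cost, and we move the constant factor out of the exponent.

### 1.1. Intrinsic dimension

Most analyses use doubling dimension through one of its consequences, the *packing bound*. If the distances within a subset vary by a factor of at most $\Phi$, then the subset has at most $(4\Phi)^d$ points. The exponent $d$ determines rates of convergence, while the number 4 affects only leading constants.

We therefore look for a number $\hat d\le d$ for which the packing bound holds with exponent $\hat d$, and with a larger absolute constant in place of 4. Such a number is automatically a constant-factor approximation to $d$. It also gives a regression bound whose exponent is observable and at least as good as $2/(2+d)$.

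Doubling dimension is also fragile, since $m$ stray points can raise it to $\log m$. So we ask as well how many points, and which ones, have to be deleted for a given exponent to hold.

### 1.2. Estimation by subsampling

If the dimension is large, then some subset of $2^{\Omega(d)}$ points has all its distances comparable. Every subset of this set has the same property. The evidence for high dimension therefore survives sampling at an exponentially small rate.

We test a target exponent $s$ on such a sample. The test costs $2^{O(s)}$ per sampled point whatever the true dimension is, and the sampling rate more than pays for this. By trying large values of $s$ first, the algorithm stops sooner on data of higher dimension.

Locating outliers is harder, because every point must be classified. In Euclidean space we replace nets by the buckets of a random projection. These do not reliably keep neighbors together, but they scatter each neighborhood over few buckets, and that is enough for counting.

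### 1.3. Related work

The doubling dimension was popularized by [GKL03], and the packing condition goes back to Assouad [Ass83]. Random projection trees adapt to doubling dimension [DF08, KD12] without estimating it.

The $2^{O(d)}n\log n$ approximation is due to Har-Peled and Mendel [HM06]. The factor $2^{O(d)}$ is still present in recent work [HHSY26, Lemma B.2], and we know of no earlier constant-factor approximation that runs in near-linear time for all $d$. Property testers for metrics [KS03, Ona08] address a different task, in which a given fraction of the input may be ignored.

Gottlieb and Krauthgamer [GK13] showed that computing the doubling dimension of a finite metric exactly is NP-hard. They also introduced the problem of deleting points to reach a target dimension $s$. Their bicriteria algorithms leave a set of dimension $O(s)$, in time $2^{O(s)}n\,\mathrm{polylog}\,n$. The idea of deleting witnesses to high dimension is theirs. We preserve the packing exponent $s$, and we remove the factor $2^{O(s)}$ both for counting the outliers and, in $\mathbb R^D$, for finding them.

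Several of our tools are borrowed. The net hierarchies and the reduction to few scales follow [KL04, HM06]. Our deletion rule and recursion are geometric analogues of the frequent-items algorithm of [MG82] and its mergeable form [ACH+13]. The hash function is from [DIIM04], the count of nearby buckets is in the spirit of [Pan06], and Lemma 14 is a version of an argument of Indyk and Naor [IN07]. Our sampling lower bound is related to those for counting distinct values [CCMN00].

## 2. Detailed overview of results

The data are a set $\mathbf X$ of $n\ge2$ distinct points in a metric space $(\mathcal M,\rho)$. Balls are closed, and $\log$ is base two. A *$\theta$-net* of a set is a subset whose pairwise distances exceed $\theta$ and which comes within $\theta$ of every point of the set.

### 2.1. Doubling dimension

**Definition 1.** *The doubling dimension of $\mathbf X$ is the least $d$ such that the points of $\mathbf X$ in any ball of $\mathcal M$, of any radius $R$, lie in at most $2^d$ balls of radius $R/2$.*

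The choice $\mathcal M=\mathbb R^D$ gives the definition of [KD12], and $\mathcal M=\mathbf X$ gives the usual one for finite metrics. Since $n\ge2$, we have $d\ge1$.

### 2.2. The packing exponent

Write $\operatorname{diam}(W)$ and $\operatorname{sep}(W)$ for the largest and smallest distances between distinct points of $W$. The *aspect ratio* is $\Phi(W)=\operatorname{diam}(W)/\operatorname{sep}(W)$, or 1 if $|W|\le1$. Passing to a subset cannot increase it.

**Definition 2.** *Let $s,K\ge1$. A set $S$ is $(s,K)$-thin if*
$$|W|\le (K\Phi(W))^s\qquad\text{for all }W\subset S.$$
*Let $\dim_K(\mathbf X)$ be the least $s\ge1$ for which $\mathbf X$ is $(s,K)$-thin. Let $\operatorname{out}_{s,K}(\mathbf X)$ be the least number of points whose deletion leaves an $(s,K)$-thin set.*

For example, a volume argument shows that any subset of an $m$-dimensional affine subspace is $(m,3)$-thin.

**Lemma 3.** *For every $K\ge1$, we have $\dim_4(\mathbf X)\le d\le \dim_K(\mathbf X)\log(4K)$.*

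*Proof.* A set $W$ lies in a ball of radius $\operatorname{diam}(W)$. Halving the radius $\lfloor\log(4\Phi(W))\rfloor$ times gives at most $(4\Phi(W))^d$ balls, each containing at most one point of $W$.

Conversely, an $(R/2)$-net of the data in a ball of radius $R$ has aspect ratio at most 4. If $\mathbf X$ is $(s,K)$-thin, this net has at most $(4K)^s$ points. □

Deletions will be charged using the following observation.

**Lemma 4.** *Let $Q\ge2$, and call $W$ a witness if $|W|\ge Q(K\Phi(W))^s$. An $(s,K)$-thin set contains at most a $1/Q$ fraction of any witness.*

*Proof.* If $I$ is thin, then $|W\cap I|\le(K\Phi(W\cap I))^s\le |W|/Q$. □

### 2.3. Computational setup

Algorithms have random access to the points. Real arithmetic (including floors and logarithms), random draws and distance evaluations take unit time. When the points are given by coordinates in $\mathbb R^D$, a distance costs $O(D)$ instead.

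The notation $\tilde O$ hides a fixed polynomial in $\log n$. No hidden constant depends on $d$, $s$, $K$, $D$ or $\Phi(\mathbf X)$.

### 2.4. Main results

In the following statements $c$ and $C$ are sufficiently large absolute constants, $K\ge4$, and $0<\epsilon,\delta\le1/2$.

**Theorem 5** (Estimating the dimension)**.** *In any metric space, there are randomized algorithms for which the following hold with probability at least $1-\delta$.*

*(a) Given $K$ and $L\ge2$, the output $\hat d$ satisfies*
$$\dim_{K^cL}(\mathbf X)\le\hat d\le\dim_K(\mathbf X),$$
*and the running time is $\tilde O\big((1+nL^{-\hat d})\log(1/\delta)\big)$. In particular $\hat d\le d$, and $\mathbf X$ is $(\hat d,K^cL)$-thin.*

*(b) Given $\alpha\ge C$, the output satisfies $\hat d\le d\le\alpha\hat d$, and the running time is*
$$\tilde O\Big(\big(1+n\,2^{-(1-C/\alpha)d}\big)\log(1/\delta)\Big).$$

We call an output as in (b) an *$\alpha$-approximation*. For $\alpha\ge2C$ and fixed $\delta$, its running time is sublinear once $d$ exceeds a constant multiple of $\log\log n$.

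**Theorem 6** (Counting outliers)**.** *Given $s\ge1$, $K$, and $L\ge\epsilon^{-1/s}$, a randomized algorithm in any metric space returns $\hat k$ such that, with probability at least $1-\delta$,*
$$(1-\epsilon)\operatorname{out}_{s,K^cL}(\mathbf X)\le\hat k\le(1+\epsilon)\operatorname{out}_{s,K}(\mathbf X).$$
*It always halts in time $\tilde O\big((1+nL^{-s})\,\epsilon^{-C}\log(1/\delta)\big)$.*

There is no additive error, even when the outliers are few.

**Theorem 7** (Finding outliers in $\mathbb R^D$)**.** *Given $\mathbf X\subset\mathbb R^D$, $s\ge1$ and $K$, a randomized algorithm runs in time $\tilde O(nD\epsilon^{-C})$ and does the following with probability at least $1-1/n$. It deletes at most $(1+\epsilon)\operatorname{out}_{s,K}(\mathbf X)$ points, and the remaining set is $(s,K^c\epsilon^{-1/s})$-thin.*

For instance, suppose all but $k$ of the points form a set of doubling dimension at most $s$. Then in time $\tilde O(nD)$ we can delete at most $1.01k$ points so that the packing bound $O(\Phi)^s$ holds for the rest.

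**Theorem 8** (Lower bounds)**.** *Consider randomized algorithms that succeed with probability at least $19/20$ on every input.*

*(a) Let $\alpha\ge1$, let $d_0\ge3\alpha$ be an integer, and let $n\ge2^{d_0}$. On some Euclidean input with $d_0\le d\le d_0+1$, an $\alpha$-approximation algorithm reads $\Omega(n\,2^{-(1-1/(2\alpha))d})$ points with probability more than $1/6$.*

*(b) Let $\mathcal M=\mathbf X$ be accessed through distance evaluations. Let $\tau\ge3$ be an integer and let $\tau^2$ divide $n$. On some input with $d=\log\tau$, an $\alpha$-approximation algorithm with $\alpha<2$ makes $\Omega(n^2 16^{-d})$ evaluations in expectation.*

*(c) In the same model, let $s\ge 1$, $K'\ge K$ and $n\ge40(K')^s$. Suppose an algorithm deletes at most $\frac32\operatorname{out}_{s,K}(\mathbf X)$ points and leaves an $(s,K')$-thin set. On some input it makes $\Omega(nK^s)$ evaluations in expectation.*

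Part (a) shows that the exponent in Theorem 5(b) has the right form. Part (b) shows that some constant-factor loss in $d$ is unavoidable in general metrics. Part (c) shows that Theorem 7 does not extend to general metrics.

Finally, a standard argument turns the estimate into a risk bound.

**Corollary 9.** *Let $(X,Y)$ be a random pair. Suppose $X$ has an atomless law $\mu$ on $\mathbb R^D$, $Y$ lies in a Euclidean ball of diameter $\Delta_{\mathcal Y}$, and $f(x)=\mathbb E[Y|X=x]$ is $\lambda$-Lipschitz. Let $\mathbf X$ consist of $n$ independent draws from $\mu$, and compute $\hat d$ by Theorem 5(a) with $K=4$ and $L=2$.*

*With probability at least $1-2\delta$, a partition determined by $\mathbf X$ and $\hat d$ has the following property. The cell-average regressor $f_n$, fitted to $n$ further labeled points, satisfies*
$$\mathbb E\|f_n-f\|_{L_2(\mu)}^2\le C\big(\lambda^2\operatorname{diam}(\mathbf X)^2+\Delta_{\mathcal Y}^2\big)\left(\frac{\ln(2n/\delta)}{n}\right)^{2/(2+\hat d)},$$
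*where the expectation is over the labeled points. On the same event, $\hat d$ is at most the doubling dimension of the support of $\mu$.*

Section 3 gives a procedure that removes witnesses at a cost exponential in $s$. Section 4 runs it on a subsample and proves Theorems 5 and 6. Section 5 proves Theorem 7. Theorem 8 and Corollary 9 are proved in the appendices.

## 3. Removing witnesses in a metric space

Fix $s\ge1$, $K\ge4$ and $Q\ge2$, and put $\Lambda=QK^s$. We will delete disjoint witnesses until the remaining set $S$ satisfies
$$|W|\le Q\,(112K\Phi(W))^s\qquad\text{for all }W\subset S.\tag{$\star_Q$}$$

The input may have high dimension, so we cannot afford to build search structures on it. Instead we build them only on the union of two sets that have already been cleaned.

> **Procedure** `clean`$(S)$
>
> 1. If $|S|\le1$, return $S$.
> 2. Split $S$ arbitrarily into halves $S_1,S_2$.
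> 3. Return `purge`$($`clean`$(S_1)\,\cup\,$`clean`$(S_2))$.

The union in step 3 satisfies $(\star_{2Q})$, and `purge` must restore $(\star_Q)$. Under $(\star_{2Q})$, every subset of aspect ratio $O(1)$ has $\Lambda^{O(1)}$ points. In particular, the doubling dimension is $O(\log\Lambda)$.

### 3.1. Reduction to few scales

A *coarse tree* for $S\subset\mathbf X$ is a rooted tree with leaf set $S$ and $O(|S|)$ nodes. Leaves have label 0, and labels do not decrease toward the root. The label $U(x,y)$ of the least common ancestor of $x$ and $y$ must satisfy
$$\rho(x,y)\le U(x,y)\le n^7\rho(x,y).$$

We use one result from [HM06, Section 3]. For a finite metric $S$ of doubling dimension $d'$, such a tree can be built in expected time $2^{O(d')}|S|\log|S|$, even with $3|S|^2$ in place of $n^7$.

A *scale* is a number $r=2^i$ with $i\in\mathbb Z$. At scale $r$:

- the *atoms* are the classes of the equivalence relation $U\le r/8$;
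- the *blocks* are the classes of the relation $U\le n^8r$;
- a block is *active* if it contains at least two atoms.

Atoms have diameter at most $r/8$, and blocks have diameter at most $n^8r$. Any set whose diameter is in $(r/8,nr]$ lies in one active block.

We fix one point of each atom as its *representative*, and keep using it even if it is deleted. Undeleted points are called *live*.

**Lemma 10.** *Summed over all scales, the active blocks contain $O(|S|\log n)$ atoms. These can be listed in time $\tilde O(|S|)$. One can count the live points of an atom, or delete one of them, in time $O(\log n)$.*

*Proof.* At scale $r$, the nodes with labels in $(r/8,n^8r]$ form connected subtrees, one for each active block. The atoms of a block are the children of these nodes that lie outside the subtree. Each node is in this range for $O(\log n)$ scales, which gives the first two claims.

Each atom is an interval in the left-to-right order of the leaves. A balanced search tree on the live leaves gives the last claim. □

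### 3.2. Nets within a block

**Lemma 11.** *Suppose $S$ satisfies $(\star_{2Q})$, and let $Y$ be the set of representatives in a block at scale $r$. In time $\tilde O(\Lambda^{O(1)}|Y|)$ one can compute, for every power of two $\theta\in[r/8,nr]$:*

- *a $\theta$-net of $Y$;*
- *for each $y\in Y$, the list of net points within $12\theta$ of $y$.*

*Each list has length $\Lambda^{O(1)}$.*

*Proof.* Start with a one-point net at the least power of two exceeding $n^8r$, and halve $\theta$ repeatedly. There are $O(\log n)$ steps.

Given the $2\theta$-net and its lists, build the $\theta$-net greedily. File each new net point under a point of the $2\theta$-net within distance $2\theta$. A new net point within $12\theta$ of $y$ is then filed under a point within $14\theta$ of $y$, and that point is on the old list of $y$.

Searching these files tells us whether to add $y$ to the net. A second pass produces the new lists. Files and lists have aspect ratio $O(1)$, so each has $\Lambda^{O(1)}$ entries. □

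### 3.3. The `purge` procedure

Fix an active block at scale $r$. Assign each representative to a point of the $(r/8)$-net within distance $r/8$. The atoms assigned to one net point form a *pile*, and that net point is its *head*. Every point of a pile is within $r/4$ of the head. A pile is *empty* if it has no live point.

Two distinct piles *conflict* if their heads are within $3r/2$. By Lemma 11, each pile conflicts with $\Lambda^{O(1)}$ others, and these are known.

> **Procedure** `purge`$(S)$
>
> Build a coarse tree. For each scale $r$, each active block, each power of two $t\in[1,n]$, and each point $z$ of the block's $tr$-net:
>
> 1. Set $M=\lceil Q(7Kt)^s\rceil$ and $\mathcal P=\emptyset$. Consider only the piles whose heads are within $3tr$ of $z$.
> 2. While $|\mathcal P|<M$ and some nonempty pile outside $\mathcal P$ conflicts with no member of $\mathcal P$, add that pile.
> 3. If $|\mathcal P|=M$, delete one live point from each member, drop the members that become empty, and return to step 2.
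>
> Return the live points.

**Lemma 12.** *If $S$ satisfies $(\star_{2Q})$, then* `purge` *deletes a disjoint union of witnesses and returns a set satisfying $(\star_Q)$. Its expected running time is $\tilde O(\Lambda^{O(1)}|S|)$.*

*Proof.* *Deleted sets.* The $M$ points deleted in step 3 are more than $3r/2-2(r/4)=r$ apart. Their diameter is at most $6tr+r/2\le7tr$. So they form a witness.

*Surviving sets.* Let $W$ be a subset of the output. The bound in $(\star_Q)$ is trivial if $|W|\le1$ or $16\Phi(W)\ge n$. Otherwise choose the scale $r$ with $4r\le\operatorname{sep}(W)<8r$. Let $t$ be the least power of two with $\operatorname{diam}(W)\le tr$. Then
$$4\le t<16\Phi(W)<n,$$
and $W$ lies in an active block.

Pick a point of $W$, and let $z$ be a point of the $tr$-net within $tr$ of its representative. Every pile meeting $W$ has its head within $2tr+3r/8\le3tr$ of $z$.

When the work on $(r,t,z)$ ended, $\mathcal P$ had fewer than $M$ members. Each pile meeting $W$ was then nonempty, so it was either a member or in conflict with one. Each point of $W$ is therefore within $7r/4$ of the head of a member. No head serves two points, since $\operatorname{sep}(W)\ge4r$. Hence
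$$|W|\le M-1\le Q(7Kt)^s\le Q(112K\Phi(W))^s.$$

*Time.* For fixed $r$ and $t$, a pile is considered for $\Lambda^{O(1)}$ points $z$, which can be read from the list of its head. For each $z$, keep a queue of candidate piles, initially all those under consideration. When a member is dropped, put the piles that conflict with it back in the queue.

A pile is dropped at most once, so each pile is examined $\Lambda^{O(1)}$ times. The cost of step 3 is charged to the deleted points, and empty atoms are discarded from a pile as they are found. Lemmas 10 and 11 now give the bound. □

**Lemma 13.** *There is an absolute constant $c_0$ such that the following holds for every $S\subset\mathbf X$. Procedure* `clean`$(S)$ *deletes a disjoint union of witnesses and returns a set satisfying $(\star_Q)$, in expected time $\tilde O(1+\Lambda^{c_0}|S|)$.*

*Proof.* Use induction and Lemma 12. The recursion has $O(\log n)$ levels, and the sets at each level are disjoint. □

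Take $S=\mathbf X$ and $Q=2/\epsilon$. By Lemma 4, the number $N$ of deleted points satisfies $(1-\epsilon/2)N\le\operatorname{out}_{s,K}(\mathbf X)$. Thus
$$N\le(1+\epsilon)\operatorname{out}_{s,K}(\mathbf X),\qquad\text{and the output is }(s,224K\epsilon^{-1/s})\text{-thin}.\tag{1}$$

## 4. Estimation from a subsample

### 4.1. Counting outliers

> **Procedure** `countOutliers`$(s,K,L,\epsilon)$
>
> 1. Set $K'=K^{c_0+5}L$, $\;Q=100/\epsilon^2$, and $p=(2Q/\epsilon)(112K/K')^s$.
> 2. If $p\ge1$, run `clean`$(\mathbf X)$ with $2/\epsilon$ in place of $Q$, and return the number of deleted points.
> 3. Otherwise put each point into $S$ independently with probability $p$, and run `clean`$(S)$. If it deletes $N$ points, return $N/p$.

*Proof of Theorem 6.* Since $K\ge4$, we have $224K\le K^5$. As $L\ge\epsilon^{-1/s}$, the case $p\ge1$ is correct by (1). Assume that $p<1$.

*Upper bound.* Let $O$ be a set of $k=\operatorname{out}_{s,K}(\mathbf X)$ points whose complement is $(s,K)$-thin, and let $Z=|O\cap S|$. Lemma 4 gives $Z\ge(1-1/Q)N$. Moreover, $N>0$ implies $N\ge Q$, since a witness has at least $Q$ points. So the event $N>(1+\epsilon)pk$ implies
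$$Z\ge u:=\max\{Q-1,\ (1+\epsilon/2)pk\}.$$
The variable $Z$ is binomial, with mean at most $u/(1+\epsilon/2)$. The Chernoff bound gives
$$\Pr(Z\ge u)\le \exp\left(-\frac{\epsilon^2u}{12(1+\epsilon/2)}\right)<0.01 .$$

*Lower bound.* For the analysis only, repeatedly remove from $\mathbf X$ sets $W_i$ with $|W_i|>(K'\Phi(W_i))^s$, until none is left. Their union $V$ does not depend on the sample, and $|V|\ge\operatorname{out}_{s,K'}(\mathbf X)$. We may assume that $V$ is nonempty.

By $(\star_Q)$, the number of points of $W_i$ in the output of `clean` is at most
$$Q(112K\Phi(W_i))^s\le Q(112K/K')^s|W_i|=\epsilon p|W_i|/2 .$$
Consequently $N\ge|V\cap S|-\epsilon p|V|/2$.

We also have $p|V|\ge p(K')^s\ge Q$. So $|V\cap S|\ge(1-\epsilon/2)p|V|$, except with probability at most $e^{-\epsilon^2Q/8}<0.01$. On this event $N/p\ge(1-\epsilon)|V|$.

*Time.* The sample can be drawn in time $O(1+|S|)$ by generating the geometric gaps between its indices. In both cases, Lemma 13 bounds the expected time by
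$$\tilde O\big(1+pn(QK^s)^{c_0}\big)=\tilde O\big(1+nL^{-s}\epsilon^{-O(1)}\big).$$

Abort any run that exceeds ten times this bound, and let it return 0. A run is still correct with probability at least $0.88$. Return the median of $O(\log(1/\delta))$ independent runs.

This proves the theorem with $c=c_0+5$, and hence with any larger $c$. □

### 4.2. Estimating the dimension

*Proof of Theorem 5.* Let $\ell=\lceil\log n\rceil$. Apply Theorem 6, with $\epsilon=1/2$ and failure probability $\delta/\ell^2$, to
$$s=\ell,\quad \ell-1/\ell,\quad \ell-2/\ell,\quad\dots,\quad1,$$
in that order. Stop at the first $s$ for which $\hat k>0$, and output $\hat d=s$. If there is none, output $\hat d=1$.

There are at most $\ell^2$ calls, and each has $s\ge\hat d$. This gives the running time in (a). Assume from now on that all calls are correct, and let $K'=K^{c_0+5}L$.

If no answer is positive, then $\mathbf X$ is $(1,K')$-thin and (a) holds.

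Otherwise $\mathbf X$ is not $(\hat d,K)$-thin, so $\hat d<\dim_K(\mathbf X)\le\ell$. The previous call returned 0, so $\mathbf X$ is $(\hat d+1/\ell,K')$-thin. If $K'\Phi(W)\le n$, then $(K'\Phi(W))^{1/\ell}\le2$, and therefore
$$|W|\le(2K'\Phi(W))^{\hat d}.$$
If $K'\Phi(W)>n$, this inequality is trivial. Hence (a) holds with $c=c_0+6$, and $\hat d\le d$ by Lemma 3.

For (b), take $K=4$ and $\log L=\alpha-2c-2$. Lemma 3 gives
$$\hat d\le d\le\hat d\,\log(4^{c+1}L)=\alpha\hat d .$$
It follows that $L^{-\hat d}\le2^{-(1-(2c+2)/\alpha)d}$. Any $C\ge2c+3$ will do. □

## 5. Finding the outliers in Euclidean space

The exponential cost of `purge` comes from its coarse tree and its nets. We now replace both by random projections.

### 5.1. Covers from random projections

Let $Y\subset\mathbb R^D$ be an $(s,A)$-thin set of at most $n$ points. Set
$$a=\lceil s\rceil,\qquad b=2\lceil\log(2^{10}A)\rceil,\qquad m=ab,\qquad\omega=128b .$$
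Let $G$ be an $m\times D$ matrix of independent standard Gaussians.

**Lemma 14** (Far points stay far)**.** *Fix $y\in Y$ and $\eta>0$. With probability at least $3/4$, every $z\in Y$ with $\|z-y\|\ge\eta$ satisfies $\|G(z-y)\|>\sqrt m\,\eta/8$.*

*Proof.* For a unit vector $v$ we use the standard bounds
$$\Pr(\|Gv\|\le u\sqrt m)\le(u\sqrt e)^m\quad(u\le1),\qquad \Pr(\|Gv\|\ge u\sqrt m)\le e^{-m(u-1)^2/2}\quad(u\ge1).$$

For $i,j\ge0$, let $N_{j,i}$ be a $2^{-i-7}\eta$-net of the shell $\{z\in Y:2^j\eta\le\|z-y\|<2^{j+1}\eta\}$. Thinness gives $|N_{j,i}|\le(2^{i+j+9}A)^s$. Give each $z\in N_{j,i+1}$ a parent $z'\in N_{j,i}$ within distance $2^{-i-7}\eta$. We ask that
$$\|G(z-y)\|\ge\tfrac14\,2^{j/2}\sqrt m\,\eta\qquad\text{for }z\in N_{j,0},$$
$$\|G(z-z')\|\le4\cdot2^{(i+j)/2}\sqrt m\,\|z-z'\|\qquad\text{for }z\in N_{j,i+1}.$$

A condition of the first kind fails with probability at most $2^{-m(1+j/2)}$. One of the second kind fails with probability at most $2^{-m(1+i+j)}$. Since $(2^{10}A)^s\le2^{m/2}$ and $1\le s\le m/20$, the total failure probability is at most
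$$2^{-m/2}\Big(\sum_j2^{-0.45mj}+\sum_{i,j}2^{-0.95m(i+j)}\Big)<\tfrac14 .$$

Every point of shell $j$ belongs to $N_{j,i}$ for large $i$. Follow its chain of parents to $N_{j,0}$. Its image under $G$ moves by at most
$$2^{j/2}\sqrt m\,\eta\sum_{i\ge0}2^{-5-i/2}<\tfrac18\,2^{j/2}\sqrt m\,\eta .$$
The triangle inequality completes the proof. □

**Lemma 15** (Covers)**.** *Given $\theta>0$ and an integer $T\ge1$, one can compute a family $\operatorname{cover}(Y,\theta)$ of subsets of $Y$ in time $\tilde O(TmD|Y|)$, such that:*

*(i) every member has diameter at most $\omega\theta$, and every point is in at most $T$ members;*

*(ii) with probability at least $1-n^22^{-T}$, every subset of $Y$ of diameter at most $\theta$ is covered by at most $J=T\omega^{2s}$ members.*

*Proof.* Perform $T$ independent rounds. In each round draw $G$ and a uniform $u\in[0,1]^m$, and sort the points into buckets by the key
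$$h(y)=\left\lfloor \frac{Gy}{4b\theta}+u\right\rfloor\in\mathbb Z^m .$$
Keep a bucket if all its points are within $64b\theta$ of its first point. The kept buckets from all rounds form the family, and (i) follows.

Fix $x,y\in Y$ with $\|x-y\|\le\theta$, and consider one round. Any $z$ in the bucket of $y$ has $\|G(z-y)\|<4b\theta\sqrt m$. Apply Lemma 14 with $\eta=32b\theta$. With probability at least $3/4$, the whole bucket is within $\eta$ of $y$, and so it is kept.

Averaging first over $u$ and then over $G$ gives
$$\mathbb E\|h(x)-h(y)\|_1=\frac{\mathbb E\|G(x-y)\|_1}{4b\theta}\le\frac m{4b}=\frac a4 .$$
By Markov's inequality, with probability at least $1/2$ the bucket of $y$ is kept and also $\|h(x)-h(y)\|_1\le a$. With probability at least $1-n^22^{-T}$, every such ordered pair $(x,y)$ has a round in which both events occur.

Now take a set of diameter at most $\theta$, and fix a point $x$ in it. The set is covered by the kept buckets whose keys are within $\ell_1$ distance $a$ of that round's $h(x)$. In each round the number of such keys is at most
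$$2^a\binom{m+a}{a}\le(2e(b+1))^a\le\omega^{2s}.\qquad\square$$

### 5.2. The `hashPurge` procedure

Some rounds may split a small cluster into very many buckets, so a large number of buckets is not by itself evidence of high dimension. Choosing the buckets greedily avoids this difficulty.

Let $S$ be $(s,A)$-thin and equipped with a coarse tree. We say that a point *belongs to* a set of representatives if the representative of its atom is in that set.

> **Procedure** `hashPurge`$(S)$
>
> For each scale $r$, each active block with representatives $Y$, and each power of two $t\in[1,n]$:
>
> 1. Compute $\mathcal B=\operatorname{cover}(Y,2tr)$ and $\mathcal F=\operatorname{cover}(Y,r)$. Set $H=J(12K\omega t)^s$.
> 2. For each $B\in\mathcal B$ in turn:
>    - Partition the live points belonging to $B$ into *groups*. To do so, repeatedly choose the $F\in\mathcal F$ to which the most ungrouped ones belong, and make these a group.
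>    - Say that a group has *class* $j$ if its size is in $[2^j,2^{j+1})$. For each class with at least $4H/\epsilon$ groups, delete all the points in those groups.
>
> Return the live points.

**Lemma 16.** *Suppose all the covers satisfy Lemma 15(ii), and let $I\subset\mathbf X$ be $(s,K)$-thin. At most an $\epsilon/2$ fraction of the points deleted by* `hashPurge` *lie in $I$. Every subset $W$ of the output satisfies*
$$|W|\le\frac{4T^2\log(2n)}{\epsilon}\,\big(96K\omega^6\,\Phi(W)\big)^s.\tag{2}$$

*Proof.* *Deleted points.* Fix $r$, $t$ and $B$. The points of $I$ belonging to $B$ have diameter at most $2\omega tr+r/4\le3\omega tr$. An $(r/4)$-net of them therefore has at most $(12K\omega t)^s$ elements.

The points within $r/4$ of one net element have representatives at mutual distance at most $3r/4$. These representatives are covered by at most $J$ members of $\mathcal F$. Thus at most $H$ members of $\mathcal F$ account for all the points of $I$ belonging to $B$.

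Consider the moment just before the first group of class $j$ is formed. By the greedy rule, fewer than $2^{j+1}$ ungrouped points belong to any member of $\mathcal F$. So the groups of class $j$ contain at most $2^{j+1}H$ points of $I$ in total. If they are deleted, they contain at least $2^j\cdot4H/\epsilon$ points. This proves the first claim.

*Surviving sets.* Bound (2) is trivial if $|W|\le1$ or $8\omega\Phi(W)\ge n$. Otherwise choose $r$ with $2\omega r\le\operatorname{sep}(W)<4\omega r$. Let $t$ be the least power of two with $\operatorname{diam}(W)\le tr$. Then $1\le t<8\omega\Phi(W)<n$, and $W$ lies in an active block.

The representatives of $W$ have diameter at most $2tr$, so they are covered by at most $J$ members of $\mathcal B$. For each such member there are at most $\log(2n)$ classes, so at most $(4H/\epsilon)\log(2n)$ groups survive.

A group has diameter at most $\omega r+r/4<2\omega r$, so it contains at most one point of $W$. Hence $|W|\le J(4H/\epsilon)\log(2n)$. Substituting the values of $J$ and $H$, and the bound on $t$, gives (2). □

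### 5.3. Proof of Theorem 7

If $K^s\ge n$, then $\mathbf X$ is already $(s,K)$-thin and nothing needs to be deleted.

If $K^s<\log(2n)/\epsilon$, use `clean` with $Q=2/\epsilon$ and apply (1). Here $\Lambda$ is polynomial in $\log n$ and $1/\epsilon$. Restart any run that exceeds twice the bound on its expected time. After $\lceil\log n\rceil$ attempts the failure probability is at most $1/n$.

It remains to treat the range
$$\log(2n)/\epsilon\le K^s<n.\tag{3}$$
We use the recursion of `clean`, with `hashPurge` in place of `purge` and with $A=2K^c$.

*Coarse trees.* Draw one standard Gaussian vector $g$. With probability at least $1-n^{-2}$, all pairs in $\mathbf X$ satisfy
$$n^{-4}\|x-y\|\le|g\cdot(x-y)|\le n^2\|x-y\| .$$
Given $S$, sort its projections onto $g$. Let $U(x,y)$ be $n^5$ times the largest gap between consecutive projections lying between those of $x$ and $y$. Merging neighbors in increasing order of gap builds the corresponding tree in time $\tilde O(|S|)$. On the event above, $\|x-y\|\le U(x,y)\le n^7\|x-y\|$, so this is a coarse tree.

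*Covers.* By Lemma 10, the whole recursion computes $\tilde O(n)$ covers. Choose $T\le c_1\log(2n)$ so that their failure bounds in Lemma 15 sum to at most $1/(2n)$. The absolute constant $c_1\ge1$ does not depend on $c$.

*Thinness.* We show by induction that, as long as no failure has occurred, every recursive call returns an $(s,K^c)$-thin set. The union of two such sets is $(s,A)$-thin, so Lemma 15 applies to the next call.

By (3), the factor in front of (2) is at most $4c_1^2K^{3s}$. So the output is $(s,384c_1^2K^4\omega^6)$-thin. Now
$$\omega=256\lceil11+c\log K\rceil=O(cK),$$
so this constant is $O(c^6)K^{10}$. For a sufficiently large absolute constant $c$, it is at most $K^c$ for all $K\ge4$. This closes the induction. The total failure probability is at most $n^{-2}+1/(2n)\le1/n$.

*Number of deletions.* Let $I$ be a largest $(s,K)$-thin subset of $\mathbf X$. By Lemma 16, at least a $1-\epsilon/2$ fraction of all deleted points lie outside $I$. Hence at most $(1+\epsilon)\operatorname{out}_{s,K}(\mathbf X)$ points are deleted.

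*Time.* By (3), $m=O(s\log K)=O(\log n)$. Lemmas 10 and 15 then bound the cost of all covers by $\tilde O(nD)$.

The greedy grouping is done on whole atoms, weighted by their numbers of live points, with a priority queue. Each representative lies in at most $T^2$ pairs $(B,F)$. So the grouping costs $\tilde O(|Y|)$ for each block and each $t$. Finally, each point is deleted at most once. □

## 6. Extensions

We have shown that the doubling dimension of a data set can be approximated within a constant factor in near-linear time, and faster when it is large. The packing exponent can be preserved exactly, including in the presence of outliers.

We have not optimized the constants, which are large. For bounded $d$, our logarithmic factors are worse than those of [HM06]. In general metrics, the best ratio attainable in near-linear time lies between 2 and $C$, and it remains to be determined. Theorem 8(b) says nothing about points given by Euclidean coordinates.

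Our guarantees concern the given points. They do not bound the dimension of an underlying distribution from above, since a region of tiny mass can have any dimension. Corollary 9 does not need such a bound.

We have also required thinness at all scales. Data corrupted by small noise are thin only above some resolution, a situation discussed in [KD12]. Lemmas 11 and 14 use thinness below the scale being cleaned, so that setting needs a further argument.

## Appendix A. Proof of the lower bounds

### A.1. The number of points read

Let $M=2^{d_0}$ and $\tau=\lfloor2^{d_0/\alpha}/5\rfloor\ge1$. Work in $\mathbb R^{M+1}$, with orthonormal basis $e_0,\dots,e_M$. Start from the points $x_i=ie_0/(10n)$ for $1\le i\le n$.

Mark a uniformly random set of $M$ indices. Add $e_{a_i}$ to each marked point, where the labels $a_i\in\{1,\dots,M\}$ are chosen in one of two ways.

- *High case.* The labels are a random permutation. The marked points lie in a ball of radius $1.1$ and are at least $\sqrt2$ apart, so $2^d\ge M$. The other points are collinear, so $2^d\le M+2$.
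- *Low case.* Each marked point gets an independent uniform color out of $\tau$, and a random injection maps colors to labels. The data lie on $\tau+1$ lines, so $2^d\le2(\tau+1)<2^{d_0/\alpha}$.

A correct output is at least $d_0/\alpha$ in the high case, and less than $d_0/\alpha$ in the low case.

Suppose that on every high input the algorithm reads at most $q\le n$ points with probability at least $5/6$. Reveal labels as points are read. In both cases a new label is uniform among the unused ones. So the two runs can be coupled to agree until a color repeats.

The first $q$ distinct points read include at most $qM/n$ marked points in expectation. With probability at least $11/12$ they include at most $u=12qM/n$. The first $\lfloor u\rfloor$ colors contain a repetition with probability at most $u^2/(2\tau)$.

The error probability in the low case is therefore at least
$$1-\tfrac16-\tfrac1{20}-\tfrac1{12}-\frac{u^2}{2\tau}.$$
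It is also at most $1/20$. Hence $u\ge\sqrt\tau$, and $q\ge n\sqrt\tau/(12M)$. This is Theorem 8(a). □

### A.2. Ratios below two

Let $N=n/\tau^2$ and $\eta=1/(10N)$. The points are the triples $(a,b,i)$ with $1\le a,b\le\tau$ and $1\le i\le N$. The distance between $(a,b,i)$ and $(a',b',i')$ is

- $2$ if $a\ne a'$;
- $1$ if $a=a'$ and $b\ne b'$;
- $\eta|i-i'|$ otherwise.

A ball of radius at least 1 is covered by $\tau$ balls of half the radius, and at radius 1 this many are needed. A smaller ball is an interval of equally spaced points, for which three suffice. So $d=\log\tau$.

Now choose a uniform point $x=(1,1,i)$. For each $(a,b)$ with $a\ne1$, choose an independent uniform point $(a,b,i_{ab})$, and reduce its distance from $x$ to $2-\eta$. The result is a metric, because every affected triangle has two sides in $[2-\eta,2]$ and a third in $[\eta,2]$.

The ball of radius $2-\eta$ about $x$ contains points with all $\tau^2$ values of $(a,b)$. A ball of half that radius contains only one such value. So now $d\ge2\log\tau$.

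An $\alpha$-approximation with $\alpha<2$ must distinguish the two metrics. Each fixed pair is altered with probability at most $N^{-2}$. The run on the original metric therefore needs $\Omega(N^2)=\Omega(n^2\tau^{-4})$ evaluations in expectation. This is Theorem 8(b). □

### A.3. Finding outliers in a general metric

Let $\tau=\lfloor K^s\rfloor$. Give the indices $1,\dots,n$ independent labels. A label is 0 with probability $1/2$, and is otherwise uniform in $\{1,\dots,\tau\}$. Distinct indices $i,j$ are at distance $|i-j|/n^2$ if they share a nonzero label, and at distance 1 otherwise.

The points with nonzero labels form an $(s,K)$-thin set. Indeed, a subset with a single label is collinear, a subset with distinct labels has at most $\tau$ points, and any other subset has aspect ratio greater than $n$.

Let $k_0$ be the number of points with label 0. Let $N_0$ and $N_1$ count the deleted points with zero and nonzero labels. When the algorithm succeeds, $N_0+N_1\le3k_0/2$ and $N_0\ge k_0-(K')^s$. Hence $N_0-N_1\ge k_0/2-2(K')^s$. When it fails, this inequality is violated by at most $3n/2$. Thus
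$$\mathbb E(N_0-N_1)\ge\frac n4-2(K')^s-\frac{3n}{40}\ge\frac n8 .$$

Next fix the algorithm's random choices and all labels except that of $i$. Suppose that, when $i$ has label 0, the algorithm compares it with $q_i$ points. The run is unchanged if $i$ receives any label that is absent from those points. So
$$\Pr(i\text{ deleted}\mid\text{label}\ne0)\ge\Pr(i\text{ deleted}\mid\text{label }0)-\frac{\mathbb E q_i}{\tau}.$$

Multiply by $1/2$ and sum over $i$. Each evaluation involves two points, so $\mathbb E(N_0-N_1)\le2q/\tau$, where $q$ is the expected number of evaluations. Therefore $q\ge n\tau/16$, which is Theorem 8(c). □

## Appendix B. Proof of the risk bound

Put $K'=2\cdot4^c$ and
$$\zeta=\left(\frac{\ln(2n/\delta)}n\right)^{1/(2+\hat d)},\qquad h=K'\zeta\operatorname{diam}(\mathbf X).$$
The bound is trivial if $\zeta>1$. Otherwise let $Z$ be an $h$-net of $\mathbf X$. On the event of Theorem 5(a), thinness gives $|Z|\le\zeta^{-\hat d}$.

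Assign each point of $\mathbb R^D$ within $h$ of $Z$ to its nearest net point. Put all remaining points in one further cell $A_0$.

*The mass of $A_0$.* Fix a set of $j\le n/2$ sample indices, and call the corresponding points $Z'$. Consider the set of points farther from $Z'$ than every sample point is. Its mass exceeds $u$ with probability at most $(1-u)^{n-j}\le e^{-un/2}$.

Take $u=2j\ln(2n/\delta)/n$, and a union bound over $j$ and over the at most $n^j$ index sets. With probability at least $1-\delta$,
$$\mu(A_0)\le\frac{2|Z|\ln(2n/\delta)}n\le2\zeta^2 .$$
For $|Z|>n/2$ the first inequality is trivial.

*Bias and variance.* The rest is the usual calculation for partitions [GKKW02, Chapter 4]. Replacing $f$ by its mean on each cell costs at most $4\lambda^2h^2+\Delta_{\mathcal Y}^2\mu(A_0)$.

Suppose a cell $A$ of positive mass receives $n_A$ labeled points. If $n_A=0$, predict any fixed point of the ball containing $Y$. The expected squared error in estimating the cell mean is at most $2\Delta_{\mathcal Y}^2/(n_A+1)$. Since $\mathbb E[1/(n_A+1)]\le1/(n\mu(A))$, summing over cells gives
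$$\mathbb E\|f_n-f\|_{L_2(\mu)}^2\le4\lambda^2h^2+2\Delta_{\mathcal Y}^2\zeta^2+\frac{2\Delta_{\mathcal Y}^2(|Z|+1)}n\le\big(4\lambda^2K'^2\operatorname{diam}(\mathbf X)^2+6\Delta_{\mathcal Y}^2\big)\zeta^2 .$$

Finally, $\hat d$ is at most the doubling dimension of $\mathbf X$. Since $\mathbf X$ lies in the support of $\mu$ almost surely, this is at most the doubling dimension of the support. □
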